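# Virtual Values under Belief Disagreement: Rent Location, Optimal Allocation, and Auction Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A seller offers one object to $m$ buyers. Their private values are independent draws from a smooth positive density on $[a,b]$, with $a>0$. Buyers misjudge their rivals in a known, value-dependent way, and truthful utility must be nonnegative in every state. We ask how much the seller can earn when she chooses the allocation, the payments, and the messages.

**Methodology/results:** For any smooth, positive belief density, one scalar differential equation defines virtual values that bound the revenue of every mechanism. With $m\ge3$ and unrestricted transfers, we prove that this bound is the exact revenue supremum in two classes of economies. The first has a smooth monotone-likelihood-ratio projection bias of any shape, with spread $\theta$ such that $\theta/\sqrt{m-1}$ is small enough. There the revenue-optimal allocation is fully efficient, without any Myerson regularity condition. The second has Gaussian projection of any spread and a nonincreasing log-concave density. There the reserve price becomes a minimum dispersion of bids. In both classes the supremum is approached by exactly truthful auctions that pay a rebate when all rivals bid in a narrow window below the buyer's bid. Under these projection beliefs first price is never optimal, even when subsidies are forbidden. For fixed $m\ge3$ and $\theta\to0$, the best no-subsidy revenue falls short of full surplus by order $\theta^m$, against at least order $\theta$ for first price.

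**Managerial implications:** In these economies the seller can locate incentive rent before choosing the allocation. Strong projection or many bidders removes the revenue motive for withholding the object.

**Keywords:** optimal auctions; subjective beliefs; taste projection; ex post participation; virtual values

## 1. Introduction

With independent values and correct beliefs, Myerson (1981) reduces auction design to a comparison of virtual values. The reduction works because the allocation determines the cost of information rent. That link breaks when buyers misjudge their rivals. Two rent schedules that a buyer values equally can then have different costs to the seller and different appeal to other types.

Lu and Zhang (2026) study this problem under statewise participation. For a fixed allocation, they show that a report's rent can always be compressed into one state when that state is both the cheapest and the least attractive to every mimic. This alignment holds when buyers put an atom on their own value. For smooth beliefs they bound the revenue of given bid bands and compare it numerically with first price. They leave open the seller's underlying question: what is the optimal auction?

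Smooth beliefs make the question hard. Alignment fails, so the seller must trade the cost of rent against its leakage to other types. Moreover, a monotone allocation and the envelope formula no longer guarantee truthfulness. We obtain three sets of results.

*First, we derive virtual values for arbitrary smooth, positive belief densities.* The cost–leakage tradeoff is summarized by one shadow price, which solves a backward differential equation. The equation involves neither the allocation nor the rent levels. It selects a location for each type's rent and bounds the revenue of every mechanism (Theorem 1).

*Second, we solve the design problem in two classes of economies, with at least three buyers and unrestricted transfers.* Fix a smooth positive value density and a projection bias with the monotone likelihood ratio property. Once the bias is concentrated enough, or the buyers numerous enough, the revenue-optimal allocation is exactly efficient (Theorem 2). Under correct beliefs, by contrast, Myerson's reserve and ironing persist for every number of buyers. For Gaussian projection and a nonincreasing log-concave density, we solve the problem at every intensity of the bias (Theorem 3). That solution connects Myerson's allocation to the efficient one.

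*Third, we show that much of the opportunity survives a ban on subsidies.* Under the same projection beliefs, first price can always be improved with nonnegative payments. For fixed $m\ge3$ and increasingly concentrated beliefs, the ban leaves the leading term of the optimal rent unchanged. For fixed beliefs and growing $m$, rent can be made exponentially small without subsidies, while first price forgoes at least order $1/m$ (Theorem 4).

### 1.1. Related Literature and Positioning

The model, the equilibrium convention, and the distinction between cost and leakage come from Lu and Zhang (2026). Their Proposition 1 characterizes finite-type optima through multipliers that are determined together with the mechanism. We compute the multiplier from primitives and prove that it certifies an optimum over all allocations. Our rebate window adapts their matching discount.

Crémer and McLean (1988) and McAfee and Reny (1992) extract surplus through bets that require only interim participation. Demougin and Garvie (1991) and Gary-Bobo and Spiegel (2006) study one agent with limited liability, a correlated signal, and a common prior. The idea of concentrating rewards in one informative state comes from that literature. In our problem the states also differ in objective cost, and they are the bids of competing buyers. Fu et al. (2018) bound revenue under ex post participation within constant factors for regular correlated common priors and nonnegative payments. Obtaining virtual values from incentive multipliers is a standard method (Myerson 1981, Cai et al. 2016). The main work here is to prove that the resulting bound is exact.

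Gagnon-Bartsch et al. (2021) show that projection raises first-price bids and lowers the optimal first-price reserve, under a different convention about strategy conjectures. Levin and Smith (1996) find that reserves lose importance as the number of bidders with correlated information grows. Both papers work within given auction formats. Eliaz and Spiegler (2008) study screening of a single consumer with a noncommon prior.

**Roadmap.** Section 2 states the model. Section 3 derives the bound and the mechanisms that approach it. Section 4 gives the optimal auctions, Section 5 treats nonnegative payments, and Section 6 concludes. The appendix contains all proofs.

**Notation.** We write $n=m-1$, $\mathbf t=(t_1,\dots,t_n)$ for a rival profile, $\mathbf 1$ for the vector of ones, and $\mathbb I$ for an indicator. The highest value is $S_{(1)}$. Expressions such as $D_s$ and $P_r$ are partial derivatives.

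## 2. Environment and Design Problem

There are $m\ge2$ risk-neutral buyers, and the seller values the object at zero. Values are independent draws from a distribution $G$ on $I=[a,b]$, where $0<a<b$. The density $g$ is positive and $C^1$. We write $dG(\mathbf t)$ for the product measure. Expected revenue is computed under $G$.

**Beliefs.** A buyer with value $s$ treats her rivals' values as independent draws from the density proportional to $k(\cdot,s)g(\cdot)$. The kernel $k$ is positive and $C^1$ on $I^2$, and the seller knows it. Put $K(\mathbf t,s)=\prod_jk(t_j,s)$. Correct beliefs correspond to $k\equiv1$.

**Mechanisms.** A direct mechanism specifies Borel allocation probabilities $p_i(s,\mathbf t)$, whose sum over buyers is at most one, and Borel rents $u_i(s,\mathbf t)$, integrable in $\mathbf t$. Buyer $i$ pays $sp_i-u_i$. Up to a positive factor that depends only on $s$, type $s$ expects from report $r$ the payoff

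$$V_i(r,s)=\int\big[u_i(r,\mathbf t)+(s-r)p_i(r,\mathbf t)\big]K(\mathbf t,s)\,dG(\mathbf t).$$

The mechanism is *feasible* if $u_i\ge0$ everywhere and

$$U_i(s):=V_i(s,s)\ge V_i(r,s)\qquad\text{for all }i,r,s.\tag{1}$$

It has *no subsidies* if also $u_i\le sp_i$. Buyers conjecture strategies correctly, so the revelation principle applies. In particular, this class covers asymmetric rules and rules with finitely many messages.

Let $R^*$ be the supremum of expected revenue over feasible mechanisms. Let $R^+\le R^*$ be the supremum over those with no subsidies.

### 2.1. Smooth Projection

A *projection kernel* with shape $D$ and spread $\theta>0$ is $k(y,s)=\exp[-D(y,s)/\theta^2]$, where

$$D\in C^3(I^2),\qquad D(s,s)=D_y(s,s)=0,\qquad c:=-D_{ys}>0 .$$

Thus $-D_y(y,s)=\int_y^sc(y,v)\,dv$ and $D_s(y,s)=\int_y^sc(w,s)\,dw$. The function $k(\cdot,s)$ is single-peaked with maximum $k(s,s)=1$. Beliefs have the monotone likelihood ratio (MLR) property, because

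$$\frac{k(t,s)\,k(y,r)}{k(t,r)\,k(y,s)}=\exp\Big[\theta^{-2}\int_y^t\!\!\int_r^sc(w,v)\,dv\,dw\Big].\tag{2}$$

The smooth law of Lu and Zhang (2026) has $D=(\log y-\log s)^2/2$. We call $D=(y-s)^2/2$ *Gaussian projection*. Two scales will be used throughout:

$$\omega=\theta/\sqrt n,\qquad \omega_s=\omega/\sqrt{c(s,s)} .$$

No projection kernel satisfies alignment. For an interior report $r$, the cheapest state is $r\mathbf 1$. By (2), higher types are least attracted by $a\mathbf 1$ and lower types by $b\mathbf 1$.

## 3. Rent Location and Virtual Values

### 3.1. A Shadow Price That Does Not Depend on the Allocation

Define $\lambda$ by

$$-\lambda'(s)=\min_{\mathbf t\in I^n}\Big\{\frac{g(s)}{K(\mathbf t,s)}+\lambda(s)\,\partial_s\log K(\mathbf t,s)\Big\},\qquad\lambda(b)=0.\tag{3}$$

The first term is the objective cost of one unit of perceived rent in state $\mathbf t$. The second charges for the additional rent that higher types must then receive. Put $h=\lambda/g$, and define the *virtual value* and the *excess cost* of a state by

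$$\psi_i=s_i-h(s_i)K(\mathbf s_{-i},s_i),\qquad \Gamma(s,\mathbf t)=g(s)+\partial_s\big[\lambda(s)K(\mathbf t,s)\big].\tag{4}$$

**Theorem 1 (Virtual values).** *Let $m\ge2$ and let $k$ be any positive $C^1$ kernel.*

*(i) Equation (3) has a unique solution, which is positive on $[a,b)$. Moreover $\Gamma\ge0$, with equality exactly at the minimizers in (3).*

*(ii) Every feasible mechanism earns*

$$\mathbb E\sum_ip_i\psi_i-\sum_i\Big[\lambda(a)U_i(a)+\int_a^b\!\!\int u_i\,\Gamma\,dG(\mathbf t)\,ds\Big].\tag{5}$$

*Consequently $R^*\le\bar R:=\mathbb E\max\{0,\psi_1,\dots,\psi_m\}$.*

With correct beliefs, $\lambda=1-G$ and $\Gamma\equiv0$, so (5) is Myerson's formula. With disagreement, a buyer's virtual value depends on her rivals' bids, and misplaced rent is an additional loss.

### 3.2. Window Auctions

Fix a projection kernel and a symmetric allocation $p$, and let $P(r,s)=\int p(r,\mathbf t)K(\mathbf t,s)\,dG(\mathbf t)$. A *window* is an interval $W(r)=[y_0(r),y_1(r)]$ with nondecreasing Lipschitz endpoints such that $a\le y_0(r)<y_1(r)\le r$ for $r>a$. Put

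$$M(r,s)=\int_{W(r)}k(t,s)\,dG(t),\qquad\sigma(r)=n\,\partial_s\log M(r,s)\big|_{s=r}.$$

In the *window auction*, the winner is charged her bid. A buyer who bids $r$ also receives a rebate $z(r)$ if every rival bids in $W(r)$. Here $z(a)=0$ and

$$z(r)=\frac{U(r)}{M(r,r)^n},\qquad U(r)=\int_a^rP(v,v)\exp\Big[\int_v^r\sigma\Big]dv .\tag{6}$$

**Lemma 1 (Global truthfulness).** *The window auction is feasible if, for each $s$, the function $P(\cdot,s)$ is Lipschitz and*

$$(s-r)\Big\{P(r,r)\Big[\frac{k(y,s)}{k(y,r)}\Big]^n-P(r,s)+(s-r)P_r(r,s)\Big\}\ge0\tag{7}$$

*for almost every $r$ and every $y\in W(r)$.*

In the economies of the next section, the minimizer in (3) is a single profile $y(s)\mathbf 1$. We approach it with the windows $W_\varepsilon$ given by

$$y_0(r)=\min\{y(r),b-\varepsilon\},\qquad y_1(r)=(1-\varepsilon)y_0(r)+\varepsilon r.\tag{8}$$

## 4. From Projection to the Optimal Auction

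### 4.1. Concentrated Beliefs or Many Buyers

**Theorem 2 (The optimal allocation is efficient).** *For every density $g$ and projection shape $D$ as in Section 2, there is $\omega^*>0$ such that the following hold whenever $m\ge3$ and $\theta\le\omega^*\sqrt{m-1}$.*

*(i) The minimizer in (3) is unique and equals $y(s)\mathbf 1$, where $y(s)\le s$ is nondecreasing and Lipschitz. For each $s\in(a,b)$, $(s-y(s))/\omega_s\to1$ as $\omega\to0$.*

*(ii) A buyer with the highest value has a positive virtual value, strictly above that of every buyer with a lower value.*

*(iii) For all small $\varepsilon>0$, the efficient window auction with windows (8) is feasible. As $\varepsilon\to0$ its revenue converges to*

$$R^*=\bar R=\mathbb E\,S_{(1)}-m\int_a^b\lambda(s)\Big[\int_a^sk(t,s)\,dG(t)\Big]^{m-1}ds.\tag{9}$$

Formula (9) is exact at finite $m$ and positive $\theta$. It covers every fixed projection bias, however weak, once there are enough buyers. Myerson's virtual values may be negative or nonmonotone.

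Part (i) describes how the conflict between cost and leakage is resolved. Rent is paid when all rivals bid about $\omega_s$ below the winner. Moving away from the exact match raises cost only at second order and reduces leakage at first order.

### 4.2. Every Intensity of Projection

**Theorem 3 (A reserve on bid dispersion).** *Let $m\ge3$, let projection be Gaussian, and let $g$ be log-concave. Suppose that either*

*(a) $g$ is nonincreasing and $\theta>0$ is arbitrary, or*

*(b) $\omega\ge\max\{2(b-a),1/g(a)\}$.*

*Then the following hold.*

*(i) The function $h$ is nonincreasing. The minimizer in (3) is unique and equals $y(s)\mathbf 1$, where*

$$y(s)=\max\{a,s-\delta^\circ(s)\},\qquad\delta^\circ(s)\,e^{\delta^\circ(s)^2/2\omega^2}=h(s).$$

*(ii) Virtual surplus is maximized by selling to the highest bidder if*

$$\sum_{j=1}^m\big(S_{(1)}-s_j\big)^2\ \ge\ 2\theta^2\log\frac{h(S_{(1)})}{S_{(1)}},\tag{10}$$

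*and keeping the object otherwise. In case (a), the object is always sold if $\theta\le a\sqrt{m-1}/2$.*

*(iii) For all small $\varepsilon>0$, the window auction with this allocation and windows (8) is feasible. Its revenue converges to $R^*=\bar R$ as $\varepsilon\to0$.*

The seller withholds the object only when bids are both low and close together. Buyers overweight those profiles the most, so a sale there creates the most rent per unit of true surplus.

The rent location also has a simple description. When $y(s)>a$, it solves $y=s-h(s)K(y\mathbf 1,s)$. The rebate is therefore paid when every rival bids the buyer's virtual value. As $\theta\to\infty$, equation (3) gives $h\to(1-G)/g$, and (10) becomes Myerson's reserve.

**Example 1 (Uniform values).** Let $G$ be uniform in Theorem 3. Define $x(s)\in[0,1)$ and $s_c$ by

$$2\operatorname{artanh}x(s)-x(s)=\frac{b-s}{\omega},\qquad s_c-a=\omega\,x(s_c).$$

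For $s\ge s_c$ we have $y(s)=s-\omega x(s)$ and $h(s)=\omega x(s)e^{x(s)^2/2}$. For $s\le s_c$ we have $y(s)=a$ and $h(s)=(2s_c-a-s)e^{(s-a)^2/2\omega^2}$. The optimal allocation is efficient exactly when $2(s_c-a)\le a$.

**Corollary 1 (Uniqueness of the limit).** *Under the hypotheses of Theorem 2 or 3, take any feasible mechanisms whose revenues converge to $R^*$. Their allocations converge in $L^1$ to the stated allocation. For each $\varepsilon>0$, the expected rent they pay on $\{\|\mathbf t-y(s)\mathbf 1\|\ge\varepsilon\}$ converges to zero. No feasible mechanism attains $R^*$.*

Approaching $R^*$ thus takes increasingly large rebates on increasingly narrow windows. We next ask how much can be earned without subsidies.

## 5. Nonnegative Payments and First Price

Under a projection kernel, put

$$\varphi(r,s)=\int_a^rk(t,s)\,dG(t),\qquad\rho(r,s)=\frac{k(r,s)g(r)}{\varphi(r,s)}.$$

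In the symmetric increasing first-price equilibrium with reserve $s_0\in[a,b)$, a type $r\ge s_0$ bids $r-\Psi(r)$, where

$$\Psi(r)=\int_{s_0}^r\exp\Big[-n\int_v^r\rho(x,x)\,dx\Big]dv\tag{11}$$

(Milgrom and Weber 1982; Lu and Zhang 2026, Proposition 6). The appendix verifies the equilibrium property for our kernels. Let $R^{FP}$ be the supremum of this equilibrium's revenue over reserves. Write $L^*$, $L^+$, and $L^{FP}$ for the shortfalls of $R^*$, $R^+$, and $R^{FP}$ from $\mathbb E\,S_{(1)}$.

**Theorem 4 (Auction choice without subsidies).** *Fix a density $g$ and a projection shape $D$ as in Section 2.*

*(i) For every $m\ge2$, $\theta>0$, and reserve $s_0\in[a,b)$, some feasible no-subsidy mechanism has the first-price allocation and earns strictly more than first price.*

*(ii) Fix $m\ge3$. Then $\liminf_{\theta\to0}L^{FP}/\theta>0$, whereas*

$$\lim_{\theta\to0}\frac{L^+}{\theta^m}=\lim_{\theta\to0}\frac{L^*}{\theta^m}=m\sqrt{\frac e{m-1}}\Big(\frac\pi2\Big)^{\frac{m-1}2}\int_a^b\Big[\frac{g(s)}{\sqrt{c(s,s)}}\Big]^mds.\tag{12}$$

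*(iii) Fix $\theta>0$. There is $\gamma>0$ such that $L^+\le e^{-\gamma m}$ and $L^{FP}\ge\gamma/m$ for all large $m$.*

Only the winner pays in the no-subsidy mechanisms used to prove the theorem, and her price lies between zero and her value. In parts (ii) and (iii) these mechanisms are efficient. In both limits they recover a fraction tending to one of the surplus that first price forgoes.

## 6. Managerial Implications and Conclusion

*Locate the rent first.* Equation (3) uses only the value distribution, the beliefs, and the number of buyers. In the economies we solve, it determines where rent belongs even though alignment fails.

*Reconsider the reserve.* Once rent is well placed, exclusion may no longer pay. Where it still pays in Theorem 3, it depends on the dispersion of bids as well as their level.

*Look beyond first price.* Under smooth projection, first price gives the winner the same rent in every winning state. Shifting some of that rent toward the states she overweights raises revenue.

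The results have limits. Theorems 2 and 3 do not cover two buyers or all smooth kernels. We have not computed $\omega^*$, so we do not claim that Theorem 2 covers the calibration of Lu and Zhang (2026), and we do not settle their ten-band comparisons. We determine $R^+$ only asymptotically. As in their model, beliefs are known to the seller and truthful reporting need not be the only equilibrium.

## Appendix. Technical Proofs of the Main Results

### Proof of Theorem 1

*Part (i).* The right side of (3) is continuous in $s$ and uniformly Lipschitz in $\lambda$, so there is a unique $C^1$ solution. Its derivative is negative wherever $\lambda=0$, so $\lambda>0$ on $[a,b)$. The ratio $\Gamma/K$ equals the expression in braces in (3) minus its minimum. This proves (i). Integrating $\Gamma\ge0$ gives, for later use,

$$\lambda(s)K(\mathbf t,s)\le\lambda(r)K(\mathbf t,r)+G(r)-G(s)\qquad(s\le r).\tag{A.1}$$

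*Part (ii).* Fix a buyer and drop her index. Since $\log K$ is Lipschitz and $u\ge0$, condition (1) gives

$$U(s)\ge e^{-C|s-r|}U(r)-C|s-r|$$

for a constant $C$. Fixing $s$ shows that $U$ is bounded. The same inequality then shows that $U$ is Lipschitz.

The function $V(r,\cdot)$ is differentiable and touches $U$ from below at $r$. Hence

$$U'(s)=\int(u\,\partial_sK+pK)\,dG(\mathbf t)\quad\text{for almost every }s.\tag{A.2}$$

It follows that

$$-\lambda(a)U(a)=\int_a^b(\lambda U)'\,ds=\int_a^b\!\!\int\big[u(\Gamma-g)+\lambda pK\big]dG(\mathbf t)\,ds.$$

Solve for the expected rent $\iint ug$, subtract it from $\iint spg$, and sum over buyers. This gives (5). The subtracted terms in (5) are nonnegative, so $R^*\le\bar R$. ∎

### Proof of Lemma 1

Rents are nonnegative, and $V(r,s)=z(r)M(r,s)^n+(s-r)P(r,s)$. This function of $r$ is locally Lipschitz on $(a,b]$. It is continuous at $a$, because $U(r)\to0$ and $M(r,s)/M(r,r)$ is bounded. For almost every $r$, put

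$$J(r,s)=n\,\partial_r\log M(r,s)=n\,\frac{y_1'\,g(y_1)k(y_1,s)-y_0'\,g(y_0)k(y_0,s)}{M(r,s)}.$$

By MLR, $k(y_1,s)/M(r,s)$ increases in $s$ and $k(y_0,s)/M(r,s)$ decreases in $s$. Thus $J(r,\cdot)$ is nondecreasing.

From $U'=P(r,r)+\sigma U$ we get $z'=P(r,r)/M(r,r)^n-zJ(r,r)$. Therefore

$$V_r(r,s)=zM(r,s)^n\big[J(r,s)-J(r,r)\big]+\Big\{P(r,r)\Big[\frac{M(r,s)}{M(r,r)}\Big]^n-P(r,s)+(s-r)P_r(r,s)\Big\}.$$

By the mean value theorem for integrals, $M(r,s)/M(r,r)=k(y,s)/k(y,r)$ for some $y\in W(r)$. Both terms thus have the weak sign of $s-r$, so $r=s$ maximizes $V(\cdot,s)$. ∎

### Preliminaries for Theorems 2 and 3

*Fact 1 (the minimizer).* For a projection kernel, (3) reads

$$-h'=H(s,h)+\frac{g'}{g}h,\qquad H(s,h)=\min_{\mathbf t}\Big\{\frac1{K(\mathbf t,s)}-\frac h{\theta^2}\sum_jD_s(t_j,s)\Big\}.\tag{A.3}$$

At $\mathbf t=y\mathbf 1$ the minimand is $e^{D(y,s)/\omega^2}-hD_s(y,s)/\omega^2$. Put $B=-D_y/c$, which has the sign of $s-y$. The derivative of the minimand in $t_j$ has the sign of $hK(\mathbf t,s)-B(t_j,s)$.

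If $h=0$, the unique minimizer is $s\mathbf 1$. If $h>0$, every minimizer has $t_j\le s$ and $B(t_j,s)\le hK\le h$, and the first of these bounds on $B$ is an equality unless $t_j=a$.

Suppose $B(\cdot,s)$ is strictly decreasing on $\{y\le s:B(y,s)\le h\}$. Then all coordinates of a minimizer equal some $y$, and

$$\Theta(y,s):=B(y,s)e^{D(y,s)/\omega^2}\le h,\quad\text{with equality unless }y=a.\tag{A.4}$$

Since $\Theta(\cdot,s)$ is strictly decreasing on the same set, the minimizer is unique. If the supposition holds for every $s$ with $h=h(s)$, then $y(s)$ is continuous by the maximum theorem. Also $y(s)<s$ on $(a,b)$.

*Fact 2 (comparing virtual values).* Let buyer 1 have the highest value $s$, and let buyer $j$ have value $r<s$. Write $K^{(1)}$ and $K^{(j)}$ for their factors $K$ in (4). Both are at most one.

For every other buyer $l$, MLR gives $k(s_l,r)\ge k(s,r)k(s_l,s)$. Since $k(r,s)\le1$, we obtain $K^{(j)}\ge k(s,r)^nK^{(1)}$. Hence

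$$\psi_1-\psi_j\ge(s-r)-[h(s)-h(r)]^+-h(s)\big[1-e^{-D(s,r)/\omega^2}\big].\tag{A.5}$$

We will also use

$$\mu:=\sup_{x>0}\frac{1-e^{-x^2/2}}x<\frac12 .$$

Indeed $1-e^{-x^2/2}<2x^2/(4+x^2)\le x/2$, and the ratio tends to zero at both ends.

*Fact 3 (incentives under the efficient allocation).* The efficient allocation has $P=\varphi^n$. For $a<r$ and $a\le y\le r$, put

$$\xi=\frac{\varphi(r,r)\,k(y,s)}{\varphi(r,s)\,k(y,r)},\qquad\rho=\rho(r,s).$$

Condition (7) becomes

$$(s-r)\big[\xi^n-1+n(s-r)\rho\big]\ge0.\tag{A.6}$$

Since $n(\xi-1)\le\xi^n-1\le n\xi^{n-1}(\xi-1)$, it suffices to show

$$\frac{1-\xi}\rho\le s-r\quad\text{if }s>r,\qquad\quad\xi^{n-1}\,\frac{\xi-1}\rho\le r-s\quad\text{if }s<r\text{ and }\xi>1.\tag{A.7}$$

By (2),

$$\frac{\xi-1}\rho=\int_a^r\frac{k(t,s)g(t)}{k(r,s)g(r)}\Big(\exp\Big[-\theta^{-2}\int_y^t\!\!\int_r^sc\Big]-1\Big)dt.\tag{A.8}$$

For $t<y$ the integrand has the sign of $s-r$. In both cases of (A.7), restricting the integral to $[y,r]$ therefore gives an upper bound.

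*Fact 4 (convergence of revenue).* Suppose that $p$ maximizes virtual surplus and that the window auctions (8) are feasible. They have $U(a)=0$. The functions $\sigma$, $U$, and $\int u\,dG(\mathbf t)\le U/\min K$ are bounded uniformly in $\varepsilon$.

The windows shrink uniformly to $y(s)$, and the continuous function $\Gamma$ vanishes at $(s,y(s)\mathbf 1)$. By (5), revenue converges to $\bar R$. Thus $R^*=\bar R$.

### Proof of Theorem 2

Unless $s$ is explicitly fixed, error terms are uniform in $n\ge2$ and in all values and reports, and $o(1)$ refers to $\omega\to0$. Note that $d\omega_s/ds=O(\omega)$. Let $s_1$ be the unique solution of $s-a=\omega_s$. Put

$$\eta=h/\omega_s,\qquad\zeta=\min\{1,(s-a)/\omega_s\},\qquad F(x)=(2-x)e^{x^2/2}.$$

The function $F$ is decreasing, since $F'(x)=-(1-x)^2e^{x^2/2}$.

*Step 1 (size of the shadow price).* Equation (A.3) gives $-\omega_s\eta'=H+O(\omega)\eta$. For $s\ge s_1$, evaluating the minimand at $(s-\omega_s)\mathbf 1$ yields

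$$-\omega_s\eta'\le\sqrt e+o(1)-(1-o(1))\eta.$$

Because $\eta(b)=0$, it follows that $\eta\le\sqrt e+o(1)$ on $[s_1,b]$.

For $s<s_1$, apply (A.1) with $r=s_1$ and $\mathbf t=a\mathbf 1$, and divide by $g(a)\omega_a$. This gives $\eta e^{-\zeta^2/2}\le1+(1-\zeta)+o(1)$. On all of $I$, therefore,

$$\eta\le F(\zeta)+o(1)\le2+o(1).\tag{A.9}$$

*Step 2 (rent location).* For $y\le s$ we have $B(y,s)\ge(s-y)\min c/\max c$. So $B\le h$ forces $s-y=O(\omega)$. In that range $B_y=-1+o(1)$ and $B_s=1+o(1)$, and Fact 1 applies.

Put $x=(s-y(s))/\omega_s$. By (A.4), $xe^{x^2/2}\le\eta+o(1)$. For $s\ge s_1$ this gives $x\le1+o(1)$. For $s<s_1$ we have $x\le\zeta$, because $y\ge a$. Thus $x\le\zeta+o(1)$ everywhere, and (A.9) implies $\eta\le F(x)+o(1)$. Consequently

$$H=e^{x^2/2}-\eta x+o(1)\ge(1-x)^2e^{x^2/2}-o(1),$$

so $h'\le o(1)$.

Where $y>a$, differentiate $\Theta(y(s),s)=h(s)$. Since $B\ge0$, $D_s\ge0$, and $D_y\le0$, we have $\Theta_s\ge1-o(1)$ and $\Theta_y\le-1+o(1)$. Hence $y'=(h'-\Theta_s)/\Theta_y$ is positive and bounded. Elsewhere $y=a$. By continuity, $y$ is nondecreasing and Lipschitz.

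Finally, $x\le e^{(x^2-1)/2}$ gives $-\omega_s\eta'\ge1-\eta/\sqrt e-o(1)$ whenever $\eta\le\sqrt e$. Together with Step 1, this shows that

$$\eta(s)\to\sqrt e\quad\text{for each fixed }s\in(a,b).\tag{A.10}$$

For such $s$, (A.4) is eventually an equality, so $x\to1$. This proves (i).

*Step 3 (allocation).* Every virtual value is at least $a-O(\omega)>0$. Use the notation of Fact 2. If $s-r\ge3\omega_s$, then $\psi_1-\psi_j\ge s-r-h(s)>0$. Otherwise (A.5), (A.9), and $h'\le o(1)$ give

$$\psi_1-\psi_j\ge(s-r)(1-2\mu-o(1))>0.$$

This proves (ii) and shows that $\bar R$ equals the right side of (9).

It remains to prove truthfulness. We establish (A.7) for every $y\in[a,r]$ with $\delta:=r-y\le(1+\kappa)\omega_r$, where $\kappa>0$ is small. In Steps 4 and 5, $o(1)$ refers to $(\omega,\kappa)\to0$.

*Step 4 (downward reports).* Let $s>r$. For $t\in[y,r]$ we have $k(t,s)\le k(r,s)$ and $g(t)/g(r)=1+o(1)$. Let $\bar c$ be the maximum of $c$ on $[y,r]\times[r,s]$. By (A.8),

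$$\frac{1-\xi}\rho\le(1+o(1))\min\Big\{\delta,\ \frac{\bar c\,\delta^2(s-r)}{2\theta^2}\Big\}.$$

If $s-r\ge2\omega_r$, the first bound suffices. Otherwise $\bar c=(1+o(1))c(r,r)$, and the second bound is at most $(1+o(1))(s-r)/(2n)$.

*Step 5 (upward reports).* Let $s<r$. Put

$$\tilde c(w)=\int_s^rc(w,v')\,dv',\qquad v=\min\{3,(r-s)/\omega_r\},\qquad x_0=\delta/\omega_r\le1+o(1).$$

Let $T$ have density proportional to $k(\cdot,r)g$ on $[a,r]$. By (2),

$$1/\xi=\mathbb E\exp\Big[\theta^{-2}\int_T^y\tilde c(w)\,dw\Big].$$

The quantity inside the expectation decreases in $T$, so conditioning on $T\ge r-v\omega_r$ can only lower its mean. Under this conditioning, $X=(r-T)/\omega_r$ has density proportional to $(1+o(1))e^{-x^2/2n}$ on $[0,v]$. Since $v^2/2n\le9/4$,

$$\frac{\mathbb EX}v\ge\frac{\int_0^1xe^{-9x^2/4}dx}{\int_0^\infty e^{-9x^2/4}dx}-o(1)=\frac{2(1-e^{-9/4})}{3\sqrt\pi}-o(1)\ge0.336-o(1).$$

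Also $\tilde c(w)=(1+o(1))\tilde c(r)$ when $|w-r|\le3\omega_r$. Jensen's inequality now gives

$$n\log\xi\le\frac{\tilde c(r)}{c(r,r)\,\omega_r}\big[1-0.336\,v+o(1)\big].$$

If $v=3$, then $\xi\le1$ and there is nothing to prove. If $v<3$, the prefactor is $(1+o(1))v$, so

$$n\log\xi\le v-v^2/3+o(1).\tag{A.11}$$

Substitute $t=r-x\omega_r$ in (A.8), with $0\le x\le x_0$. The first factor of the integrand is at most $(1+o(1))e^{vx/n}$. The second is $(1+o(1))(e^{v(x_0-x)/n}-1)$. Integration by parts gives

$$\frac{\xi-1}\rho\le(1+o(1))\frac{r-s}n\int_0^{x_0}xe^{vx/n}dx\le\frac{r-s}n\Big[\frac16+\frac{e^{v/n}}3+o(1)\Big].$$

The last step uses $e^{vx/n}\le1-x+xe^{v/n}$ on $[0,1]$.

For $n\ge2$ and $v\le3$ we have $0\le v-v^2/3\le3/4$ and

$$(1-1/n)(v-v^2/3)+v/n\le v-v^2/6\le3/2.$$

Combining these bounds with (A.11),

$$\xi^{n-1}\frac{\xi-1}\rho\le\frac{r-s}n\Big[\frac{e^{3/4}}6+\frac{e^{3/2}}3+o(1)\Big]\le\frac{1.85+o(1)}{2}\,(r-s).$$

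This proves (A.7).

*Step 6 (conclusion).* Fix $\kappa$ and $\omega^*$ small enough for Steps 1–5. By Step 2, we can decrease $\omega^*$ so that $r-y(r)\le(1+\kappa)\omega_r$ for every $r$. Each point of $W_\varepsilon(r)$ lies within $\max\{r-y(r),\varepsilon\}$ of $r$. Lemma 1 therefore applies for small $\varepsilon$, and Fact 4 gives (iii). ∎

### Proof of Theorem 3

Here $c\equiv1$ and $B(y,s)=s-y$. Fact 1 applies for every $h\ge0$. It gives the stated formula for $y$, and

$$H(s,h)=\min_{0\le\delta\le s-a}\big\{e^{\delta^2/2\omega^2}-h\delta/\omega^2\big\}.$$

Put $\beta=-g'/g$, which is nondecreasing.

*Step 1 (monotonicity).* For fixed $h\ge0$, the right side of $-h'=H(s,h)-\beta(s)h$ is nonincreasing in $s$. Suppose $h'(\hat s)>0$ for some $\hat s<b$. Then $h'(s)>0$ at every $s\ge\hat s$ with $h(s)=h(\hat s)$. So $h$ never falls below $h(\hat s)>0$ on $[\hat s,b]$, which contradicts $h(b)=0$.

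Thus $h$ is nonincreasing. The map $\delta\mapsto\delta e^{\delta^2/2\omega^2}$ has derivative at least one, so $y$ is nondecreasing and Lipschitz. This proves (i).

*Step 2 (bounds).* Write $\delta(s)=s-y(s)$. We claim that

$$h\le2\omega,\qquad\delta(s)\le\omega,\qquad\beta(s)\delta(s)\le1.\tag{A.12}$$

By (A.4), and by (A.1) with $r=b$ and $\mathbf t=s\mathbf 1$, we have $\delta\le h\le(1-G)/g$. Log-concavity gives $\beta(1-G)/g\le1$, which proves the third bound.

In case (b), $h\le h(a)\le1/g(a)\le\omega$ and $\delta\le b-a\le\omega$.

In case (a), Step 1 gives $H\ge\beta h\ge0$. For $s\ge a+\omega$, evaluating the minimand at $\delta=\omega$ shows that $h\le\sqrt e\,\omega$. Hence $\delta(s)\le\omega$ there, and the same bound is trivial for smaller $s$. Now apply (A.1) with $s=a$, $\mathbf t=a\mathbf 1$, and $r=\min\{a+\omega,b\}$. Both $\lambda(r)K(a\mathbf 1,r)$ and $G(r)$ are at most $g(a)\omega$. So $h\le h(a)\le2\omega$.

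*Step 3 (allocation).* In the notation of Fact 2, (A.5) gives $\psi_1-\psi_j\ge(1-2\mu)(s-r)>0$. The condition $\psi_1\ge0$ is (10). It always holds if $2\omega\le a$. This proves (ii).

*Step 4 (the efficient inequality).* For small $\varepsilon$ and $r>a$, every $y\in W_\varepsilon(r)$ has $\delta:=r-y\in(0,\omega]$ and $\beta(r)\delta\le1$. We prove (A.7) for such $y$. Put

$$\alpha=\frac{r-s}{\theta^2},\qquad f(w)=e^{-w^2/2\theta^2}\,\frac{g(r-w)}{g(r)}\quad(0\le w\le r-a).$$

Log-concavity gives $f(w)\le e^{w/\delta}$. Identity (A.8) becomes

$$\frac{\xi-1}\rho=\int_0^{r-a}f(w)\big(e^{\alpha\delta}-e^{\alpha w}\big)dw.$$

If $s>r$, then

$$\frac{1-\xi}\rho\le|\alpha|\int_0^\delta e^{w/\delta}(\delta-w)\,dw=(e-2)|\alpha|\delta^2\le s-r.$$

Now let $d=r-s>0$ and $\xi>1$. We claim that $\log\xi\le1/(2n)$ and $\alpha\delta\le1$. We have $1/\xi=e^{-\alpha\delta}\,\mathbb Ee^{\alpha w}$, where $w$ has density proportional to $f$. In case (b), this gives $\log\xi\le\alpha\delta\le(b-a)^2/\theta^2\le1/(4n)$.

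In case (a), condition on $w\le d$ and then drop the nondecreasing weight $g(r-w)$. Neither operation raises the mean of $e^{\alpha w}$, so

$$\mathbb Ee^{\alpha w}\ge\frac{\int_0^de^{\alpha w-w^2/2\theta^2}dw}{\int_0^de^{-w^2/2\theta^2}dw}=e^{d^2/2\theta^2}.$$

The equality follows from the substitution $w\mapsto d-w$. Thus

$$0<\log\xi\le\frac{d(\delta-d/2)}{\theta^2}\le\frac{\delta^2}{2\theta^2}\le\frac1{2n}.$$

In particular $d<2\delta$, so $\alpha\delta\le2/n\le1$. This proves the claim.

Integration by parts now gives

$$\frac{\xi-1}\rho\le\int_0^\delta e^{w/\delta}\big(e^{\alpha\delta}-e^{\alpha w}\big)dw=\alpha\delta^2\int_0^1e^{\alpha\delta x}(e^x-1)\,dx\le\frac{(e-1)^2}{2n}\,d.$$

Multiply by $\xi^{n-1}\le e^{(n-1)/2n}$. The result is below $0.95\,d$ for $n=2$ and below $0.82\,d$ for $n\ge3$. Hence (A.7) and (A.6) hold.

*Step 5 (exclusion preserves incentives).* Put $\tau(r)=2\theta^2\log\max\{1,h(r)/r\}$, which is nonincreasing and Lipschitz. Up to ties, report $r$ wins on

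$$O_r=\Big\{\mathbf t\in[a,r]^n:\ \sum_j(r-t_j)^2\ge\tau(r)\Big\}.$$

The excluded ball has volume proportional to $\tau^{n/2}$. Since $n\ge2$, the volume of $O_r\triangle O_{r'}$ is $O(|r-r'|)$. So $P(\cdot,s)$ is Lipschitz.

Write $P=q\varphi^n$. Then $q(r,s)$ is the probability of $O_r$ when the $t_j$ are independent with density proportional to $k(\cdot,s)g$ on $[a,r]$. This probability has two monotonicity properties.

- It is nonincreasing in $s$. The set $O_r$ is closed under lowering coordinates, and the $t_j$ increase stochastically in $s$ by MLR.
- It is nondecreasing in $r$. The function $k(\cdot,s)g$ is log-concave, so the gaps $r-t_j$ increase with $r$ in the likelihood ratio order, while $\tau$ does not increase.

The expression in braces in (7) equals $\varphi(r,s)^n$ times

$$q(r,s)\big[\xi^n-1+n(s-r)\rho\big]+\big[q(r,r)-q(r,s)\big]\xi^n+(s-r)q_r(r,s).$$

Each term has the weak sign of $s-r$. Lemma 1 and Fact 4 give (iii). ∎

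**Verification of Example 1.** Where $y>a$, write $\delta=\omega x$, so that $h=\omega xe^{x^2/2}$. Then (A.3) becomes $-\omega x'=(1-x^2)/(1+x^2)$ with $x(b)=0$, which integrates to the stated equation. Where $y=a$, the equality $\Gamma(s,a\mathbf 1)=0$ reads $(he^{-(s-a)^2/2\omega^2})'=-1$. Integrating from $s_c$ gives the second formula. Finally, (10) holds almost surely if and only if $h(a)\le a$.

### Proof of Corollary 1

By (5), both $\bar R-\mathbb E\sum_ip_i\psi_i$ and $\iint u_i\Gamma$ tend to zero. The maximizer among $0,\psi_1,\dots,\psi_m$ is almost surely unique, so the allocations converge in $L^1$. The function $\Gamma$ is bounded away from zero on the compact set $\{\|\mathbf t-y(s)\mathbf 1\|\ge\varepsilon\}$, so the rent paid there vanishes.

A mechanism attaining $R^*$ would have $u_i=0$ almost everywhere, and hence $U_i\equiv0$. By (A.2), it would have $p_i=0$ almost everywhere. This contradicts $R^*>0$. ∎

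### Proof of Theorem 4

Let $\bar s=(a+b)/2$. The letters $C$ and $c_0$ denote positive constants that may change from line to line. They do not depend on the parameter whose limit is being taken.

*Part (i).* First price gives rent $\Psi(r)$ in every winning state, and $\Psi'=1-n\rho(r,r)\Psi$. For $r>s_0$ its payoff therefore satisfies

$$V_r(r,s)=n\varphi(r,s)^n\Big\{(s-r)\rho(r,s)+\Psi(r)\big[\rho(r,s)-\rho(r,r)\big]\Big\}.$$

By MLR, $\rho(r,\cdot)$ is nondecreasing. So $V_r$ has the sign of $s-r$, and $|V_r|\ge c_0|s-r|G(r)^n$. Reports below $s_0$ earn zero, and $V(s_0,s)=(s-s_0)\varphi(s_0,s)^n$. This verifies the equilibrium.

For $v>s_0$, define

$$\nu(v,\mathbf t)=\mathbb I\{\mathbf t\in[a,v]^n\}\Big[K(\mathbf t,v)-\frac{\int_{[a,v]^n}K(\cdot,v)^2\,dG}{\int_{[a,v]^n}K(\cdot,v)\,dG}\Big].$$

Then $|\nu|\le1$ and $\int\nu(v,\cdot)K(\cdot,v)\,dG=0$. The Cauchy–Schwarz inequality gives $\int\nu(v,\cdot)\,dG<0$.

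Add $\varepsilon\int_{s_0}^r\nu(v,\mathbf t)\,dv$ to the rent of each report $r\ge s_0$. Expected rent falls strictly. The change in $V_r$ is

$$\varepsilon\int\nu(r,\mathbf t)\big[K(\mathbf t,s)-K(\mathbf t,r)\big]dG(\mathbf t),$$

which has absolute value at most $\varepsilon C|s-r|G(r)^n$. Truthfulness thus survives for small $\varepsilon$.

Since $\rho(x,x)\le C/(x-a)$, restricting (11) to $v\ge(r+s_0)/2$ gives $\Psi(r)\ge c_0(r-s_0)$. Also $\Psi(r)\le r-s_0$. The perturbation vanishes in losing states and has size at most $\varepsilon(r-s_0)$. For small $\varepsilon$, the winner's rent therefore stays in $[0,r]$.

*Part (ii), unrestricted transfers.* Laplace's method gives

$$\varphi(s,s)/\theta\to g(s)\sqrt{\pi/(2c(s,s))}$$

locally uniformly on $(a,b]$. Also $\varphi(s,s)\le C\theta$, because $D(y,s)\ge c_0(s-y)^2$. Insert $\lambda=g\omega_s\eta$ in (9). Then (A.9), (A.10), and dominated convergence give (12) for $L^*$.

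*Part (ii), no subsidies.* Fix $\varepsilon\in(0,1/2]$. Use the efficient window auction with

$$y_0(r)=\max\{a,r-\omega_r\},\qquad y_1(r)=(1-\varepsilon)y_0(r)+\varepsilon r.$$

For small $\theta$ it is feasible, by Lemma 1 and Steps 4–5 of the proof of Theorem 2.

The number $\sigma(r)$ is an average of $-D_s(t,r)/\omega^2$ over the window. It is nonpositive, and it is at most $-(1-\varepsilon-o(1))/\omega_r$ when $r\ge s_1$. By (6),

$$U(r)\le C\min\{r-a,\theta\}^{n+1},\qquad\limsup_{\theta\to0}\frac{U(r)}{\omega_r\varphi(r,r)^n}\le\frac1{1-\varepsilon}\quad\text{for fixed }r>a.$$

Since $M(r,r)\ge c_0\varepsilon\min\{r-a,\theta\}$, the rebate is at most $C\theta\varepsilon^{-n}$. This is below $a$ for small $\theta$. Only the winner receives the rebate, so there are no subsidies.

The objective expected rent of type $r$ is at most $U(r)/k(y_0(r),r)^n\le(\sqrt e+o(1))U(r)$. Integrate against $m\,dG(r)$ and use the bound $U\le C\theta^m$ to pass to the limit. This shows that $\limsup L^+/\theta^m$ is at most the constant in (12) divided by $1-\varepsilon$. Letting $\varepsilon\to0$ and using $L^+\ge L^*$ proves (12).

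*Part (ii), first price.* A reserve $s_0\ge\bar s$ loses at least $aG(\bar s)^m$. Suppose instead that $s_0<\bar s$. On $[\bar s,b]$ we have $\rho(x,x)\le C/\theta$. For small $\theta$, (11) then gives $\Psi(r)\ge c_0\theta$ for all $r\ge(\bar s+b)/2$. In either case the shortfall is at least a constant times $\theta$.

*Part (iii), no subsidies.* Use the efficient allocation. For $v\le\bar s$ let $E_v=[a,v]^n$. For $v>\bar s$ let

$$E_v=\big\{\mathbf t\in[a,v]^n:\ K(\mathbf t,v)\ge[\varphi(v,v)/G(v)]^n\big\}.$$

This is the likelihood ratio test between type $v$'s belief and the truth, both conditioned on $[a,v]^n$. Its two error probabilities sum to the integral of the smaller of the two densities. Bounding that minimum by the geometric mean shows that the sum is at most $A^n$, where

$$A=\max_{v\in[\bar s,b]}\frac{\int_a^v\sqrt{k(t,v)}\,dG(t)}{\sqrt{\varphi(v,v)G(v)}}<1 .$$

Let $Q(v,s)$ be type $s$'s probability of $E_v$ conditional on $[a,v]^n$. Then $Q(v,v)\ge1-A^n$. Define

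$$u(r,\mathbf t)=\int_a^r\frac{\mathbb I\{\mathbf t\in E_v\}}{Q(v,v)}\,dv .$$

This rent is nonnegative and vanishes unless $r$ exceeds every rival bid. It is at most $r$ once $A^n\le a/b$. The payoff satisfies

$$V_r(r,s)=\varphi(r,s)^n\Big[\frac{Q(r,s)}{Q(r,r)}-1+n(s-r)\rho(r,s)\Big].$$

The derivative $Q_s$ is the covariance of an indicator with the sum of the $n$ independent bounded variables $\partial_s\log k(t_j,s)$. Hence $|Q_s|\le C\sqrt n$. Also $\rho\ge\min k\cdot\min g>0$. For large $n$, $V_r$ therefore has the sign of $s-r$, and the mechanism is feasible. Its total expected rent is at most

$$\frac{m(b-a)\max\{G(\bar s),A\}^n}{1-A^n},$$

which is exponentially small.

*Part (iii), first price.* A reserve $s_0\ge b-2/m$ loses at least $aG(b-2/m)^m\ge c_0$. Suppose instead that $s_0<b-2/m$. Since $\rho(x,x)\le C$ near $b$, (11) gives $\Psi(r)\ge c_0/m$ for $r\ge b-1/m$. The highest value lies in that range with probability bounded away from zero. In either case the shortfall is at least a constant times $1/m$. ∎
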